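# A NEAREST-POINT PROOF OF CONVERGENCE FOR A PROJECTION-TYPE METHOD FOR WEBER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Chen reformulated Weber problems as linear variational inequalities and gave a projection-type method for them. Their main theorem says that, if the variational inequality is solvable, the method converges to a solution from every initial point and for every slack factor in $(0,2)$. We give a short proof of this theorem under the same hypotheses. One estimate is obtained by adding two projection inequalities. Convergence then follows by choosing a nearest point in the closure of an orbit. There is no separate proof that the iterates are bounded or that the residuals tend to zero, no extraction of subsequences, and no appeal to a convergence theorem for fixed point iterations.

*Mathematics subject classification:* 65K15, 90B85, 47H09.
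*Key words:* Weber problem, Linear variational inequality, Projection-type method, Nearest point.

## 1. Introduction

The Weber problem asks where a facility should be placed so as to serve customers $a_1,\dots,a_n\in R^2$, with weights $w_j>0$, at least cost:

$$\min_{x\in X}\ \sum_{j=1}^n w_j\|x-a_j\|_p. \tag{1.1}$$

Here $X\subset R^2$ is closed and convex. For $p=1,2,\infty$, Jiang and Chen [10] expressed each term as a maximum over a ball of the dual norm. This leads to a linear variational inequality (LVI) of the following kind: find $u^*=(x^*,z^*)\in X\times Z$ such that

$$\begin{cases}(x-x^*)^T(A^Tz^*+q_1)\ge 0 & \forall\,x\in X,\\ (z-z^*)^T(-Ax^*+q_2)\ge 0 & \forall\,z\in Z.\end{cases} \tag{1.2}$$

The sets $X\subset R^m$ and $Z\subset R^{mn}$ are nonempty, closed and convex, the vectors $q_1,q_2$ are arbitrary, and $A=(I_m,\dots,I_m)^T$, so that

$$A^TA=nI_m. \tag{1.3}$$

For problem (1.1) one takes $m=2$, $q_1=0$ and $q_2^T=(a_1^T,\dots,a_n^T)$, and $Z$ is the product of the dual balls of radii $w_j$.

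The main result of [10] is its Theorem 2, the global convergence of a projection-type method for (1.2) under the standing assumption that (1.2) has a solution. Our purpose is to prove that theorem more simply, for the whole class (1.2). We take two textbook facts for granted: the characterization of the projection onto a closed convex set, and the existence of nearest points in a nonempty closed subset of Euclidean space.

Section 2 reviews earlier proofs and identifies what we borrow from them. Section 3 records the properties of projections, and Section 4 describes the method. The theorem is proved in Section 5, and Section 6 concludes.

## 2. Some Existing Proofs of Convergence

Two routes to the theorem are available. No result quoted in this section is used in our proof.

### 2.1 The proof of Jiang and Chen

In [10], four variational inequalities are combined to obtain a Fejér inequality for $v^k=z^k+Ax^k$. Four more steps follow:

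1. The sequence $\{v^k\}$ is bounded and its increments tend to zero.
2. These increments control the residual of (1.2) at the trial points $\tilde u^k$.
3. Every cluster point of $\{\tilde u^k\}$ is a solution.
4. Any two cluster points coincide, by a further monotonicity argument.

The existence of a cluster point of $\{\tilde u^k\}$ is left implicit. It needs a small additional argument, because $(x,z)\mapsto z+Ax$ is not injective.

### 2.2 Proofs by operator splitting

In later terminology, the method is a relaxed Chambolle–Pock iteration [4]. Its step sizes $1$ and $1/n$ are critical, in the sense that their product is $\|A\|^{-2}$. This case is covered by Condat [5, Theorem 3.3], by Briceño-Arias and Roldán [3, Theorem 3.3 and Remark 3.4], and by Bredies, Chenchene, Lorenz and Naldi [2, Corollary 2.10 and Theorem 2.14]. Alcantara [1] gives a recent nonmonotone extension. The recursion for $v^k$ is also a relaxed Douglas–Rachford iteration [7, 12]; see [13] for the general connection.

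These works treat far more general problems than (1.2). The shortest route to the theorem that we know from them has three stages. One shows that the reduced iteration map is averaged, invokes the Krasnosel'skiĭ–Mann theorem, and recovers $\tilde u^k$ by continuity. The convergence argument then lies inside the invoked theorem. Its usual proof bounds the orbit, sums the Fejér inequality to make the residuals vanish, extracts a convergent subsequence, identifies its limit as a fixed point, and returns to the whole sequence.

**Remark 1.** The variable $v$ and the form of estimate (5.1) below come from [10]. The factorization of the iteration through $v$, the resulting correspondence of fixed points, and the recovery of $\tilde u^k$ by continuity are as in [2, 3, 5]. The calculation in Lemma 2 is a direct version of the firm nonexpansiveness of the Douglas–Rachford map [7, 12].

Our simplification lies mainly in the passage from the estimate to convergence. Its closest ancestors are the arguments of Edelstein [9] and of Diaz and Metcalf [6], which apply strict decrease of distance at a subsequential limit. We apply it at a nearest point instead, so that no limit has to be produced beforehand. Minimizing a distance over an invariant set is itself an old device, familiar from the textbook proof of the fixed point theorem in [8], and we claim no priority for it.

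## 3. Preliminaries

From now on $\|\cdot\|$ is the Euclidean norm. For a nonempty closed convex set $\Omega\subset R^N$, let $P_\Omega(s)$ be the point of $\Omega$ nearest to $s$.

**Proposition 1.** [11, Chapter I] *We have $p=P_\Omega(s)$ if and only if*

$$p\in\Omega\quad\text{and}\quad (y-p)^T(s-p)\le 0\quad\forall\,y\in\Omega. \tag{3.1}$$

**Proposition 2.** *The map $P_\Omega$ is continuous, and for all $s,t\in R^N$,*

$$\|P_\Omega(s)-P_\Omega(t)\|^2\le (P_\Omega(s)-P_\Omega(t))^T(s-t). \tag{3.2}$$

*Proof.* Adding (3.1) for $s$, with $y=P_\Omega(t)$, to (3.1) for $t$, with $y=P_\Omega(s)$, gives (3.2). The Cauchy–Schwarz inequality then yields $\|P_\Omega(s)-P_\Omega(t)\|\le\|s-t\|$. ∎

## 4. The Projection-type Method

We state the method without its stopping test, so that it generates infinite sequences. Formulas (4.1)–(4.3) are formulas (5.1)–(5.4) of [10] with terms collected.

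**The method of Jiang and Chen.**

**Step 0.** Choose $u^0=(x^0,z^0)$ and a slack factor $\alpha\in(0,2)$. Set $k=0$.

**Step 1.** Compute the trial point $\tilde u^k=(\tilde x^k,\tilde z^k)$ from

$$\tilde z^k=P_Z[z^k+Ax^k-q_2], \tag{4.1}$$

$$\tilde x^k=P_X\Big[x^k-\tfrac1n\big(A^T(2\tilde z^k-z^k)+q_1\big)\Big]. \tag{4.2}$$

**Step 2.** Put

$$u^{k+1}=u^k+\alpha(\tilde u^k-u^k), \tag{4.3}$$

increase $k$ by one, and return to Step 1.

For $u=(x,z)$ write $Lu=z+Ax$, and let $v^k=Lu^k$. By (1.3) we have $A^Tv^k=A^Tz^k+nx^k$, so Step 1 depends on $u^k$ only through $v^k$. Explicitly, define $S(v)=(x(v),z(v))$ for $v\in R^{mn}$ by

$$z(v)=P_Z[v-q_2],\qquad x(v)=P_X\Big[\tfrac1n\big(A^T(v-2z(v))-q_1\big)\Big], \tag{4.4}$$

and put

$$r(v)=v-LS(v),\qquad F(v)=v-\alpha\,r(v).$$

Then Step 1, and Step 2 after applying $L$, give

$$\tilde u^k=S(v^k),\qquad v^{k+1}=F(v^k). \tag{4.5}$$

Both $S$ and $F$ are continuous by Proposition 2.

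## 5. Convergence Analysis

**Lemma 1.** *A point $u=(x,z)$ solves (1.2) if and only if $S(Lu)=u$.*

*Proof.* The equation says that Step 1, applied to $u$, returns $u$. By (4.1) and (4.2), this means

$$z=P_Z[z-(-Ax+q_2)],\qquad x=P_X\big[x-\tfrac1n(A^Tz+q_1)\big].$$

By Proposition 1, these two equations hold exactly when $u$ lies in $X\times Z$ and satisfies (1.2). ∎

**Lemma 2.** *If $r(v^*)=0$, then for every $v\in R^{mn}$,*

$$\|F(v)-v^*\|^2\le\|v-v^*\|^2-\alpha(2-\alpha)\|r(v)\|^2. \tag{5.1}$$

*Proof.* Put $h=v-v^*$, $c=z(v)-z(v^*)$, $d=A(x(v)-x(v^*))$ and $r=r(v)$. Apply (3.2) to the two projections in (4.4), multiplying the second inequality by $n$ and using (1.3):

$$\|c\|^2\le c^Th,\qquad \|d\|^2\le d^T(h-2c).$$

Their sum is $\|c+d\|^2\le(c+d)^Th$. Since $c+d=LS(v)-LS(v^*)=h-r$, this reads $\|r\|^2\le h^Tr$. Hence

$$\|F(v)-v^*\|^2=\|h\|^2-2\alpha h^Tr+\alpha^2\|r\|^2\le\|h\|^2-\alpha(2-\alpha)\|r\|^2.\qquad ∎$$

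We can now prove Theorem 2 of [10].

**Theorem 1.** *Suppose that (1.2) has a solution. Then for every $u^0\in R^m\times R^{mn}$ and every $\alpha\in(0,2)$, the sequence $\{\tilde u^k\}$ converges to a solution of (1.2).*

*Proof.* Let $u^*$ be a solution and $v^*=Lu^*$. By Lemma 1, $r(v^*)=0$. Let $K$ be the closure of the set $\{v^0,v^1,\dots\}$, and choose a point $\bar v\in K$ nearest to $v^*$.

Since $F$ is continuous and sends each $v^k$ to $v^{k+1}$, we have $F(\bar v)\in K$. Thus $F(\bar v)$ is no nearer to $v^*$ than $\bar v$ is, and (5.1) forces $r(\bar v)=0$.

Lemma 2 therefore applies with $\bar v$ in place of $v^*$, and shows that $\|v^k-\bar v\|$ is nonincreasing. Its infimum is $0$ because $\bar v\in K$. So $v^k\to\bar v$, and $\tilde u^k=S(v^k)\to S(\bar v)$.

Finally, $r(\bar v)=0$ means $LS(\bar v)=\bar v$. Hence $S(LS(\bar v))=S(\bar v)$, and $S(\bar v)$ solves (1.2) by Lemma 1. ∎

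**Remark 2.** The choice of $\bar v$ does not require $K$ to be convex or bounded. It suffices to minimize $\|v-v^*\|$ over the nonempty compact set $\{v\in K:\|v-v^*\|\le\|v^0-v^*\|\}$. This is the only place where finite dimension is needed.

**Remark 3.** The solvability hypothesis is the one made at the start of Section 6 of [10], and the conclusion cannot hold without it. Of the matrix $A$, the proof uses only (1.3).

## 6. Conclusions

For every solvable LVI (1.2), every initial point and every slack factor in $(0,2)$, convergence of the method of Jiang and Chen follows from two observations. First, the factor $2$ in (4.2) supplies the cross term that completes a square when two projection inequalities are added. Second, a point of the orbit closure nearest to $Lu^*$ cannot be moved any nearer, so it is fixed and is the limit of the orbit. Together with the continuity of $S$, the second observation replaces the four steps listed in Section 2.1, as well as the appeal to the Krasnosel'skiĭ–Mann theorem described in Section 2.2.
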